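# Bounding scenario trees of optimal order for smooth convex stochastic programs in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how tight a guaranteed bound can be when it is computed on a tree with $n$ scenarios, the time grid and the branching both being free. We consider programs that are driven by a $d$-dimensional Brownian motion and are jointly convex in decisions and data. We construct one tree, depending only on $d$ and $n$, that bounds all of them from below. Suppose in addition that the control cost is strongly convex, the state cost has a Lipschitz gradient, and the data are a Lipschitz functional of the noise. Then the tree also yields a feasible policy whose cost exceeds the bound by $O(d^2/(d+\log n))$. No tree with $n$ scenarios has a smaller worst-case order on this class, even if it need not give a bound. We also optimize over the classical trees that partition the noise increments. For quadratic control costs and running and terminal state costs satisfying a nondegeneracy condition, the best of them has gap $(d\Gamma/4+o(1))\log\log n/\log n$. Here $\Gamma$ is the value of an explicit problem of allocating stages over time.

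**Key words.** stochastic programming, scenario trees, time discretization, bounds, quantization

## 1 Introduction

Solving a continuous-time stochastic program on a scenario tree requires a discretization of both time and probability space. The two compete for one budget, since more stages leave fewer branches per stage. Kuhn, Parpas, and Rustem [13] posed the problem of finding the most accurate bounding tree of a given size. They searched over simplicial partitions by threshold accepting, with the time grid held fixed. Path-dependent partitions, flexible time grids and a theoretically supported method were left for future work.

In the present paper we answer their question asymptotically for a class of convex programs with $d$-dimensional Brownian noise. Our first result concerns *partition trees*. In these trees every node chooses the length of the next time step and a partition of the next piece of noise. We assume a quadratic control cost, smooth running and terminal costs, and a nondegeneracy condition in the terminal noise. Theorem 3.3 shows that the smallest gap between the optimal value and the lower bound from a partition tree with $n$ scenarios is

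$$\Big(\frac{d\,\Gamma}{4}+o(1)\Big)\frac{\log\log n}{\log n},$$

with the constant $\Gamma$ defined in (3.2).

Our main result is that a different kind of tree does better and is optimal. Theorem 5.1 constructs a tree that gives a lower bound for every jointly convex program. For strongly convex control costs, smooth and possibly path-dependent state costs, and Lipschitz data, it brackets the optimal value within

$$C\,\frac{d^2}{d+\log n}.$$

The constant depends only on the convexity and smoothness moduli. Theorem 5.2 shows that this is the best worst-case order on that class, simultaneously in $d$ and $n$, among all trees. Thus the guarantee costs only a constant factor in the error. When $\Gamma>0$, a partition tree needs $\exp(\Theta(\varepsilon^{-1}\log\varepsilon^{-1}))$ scenarios for accuracy $\varepsilon$, while $\exp(O(\varepsilon^{-1}))$ suffice for the new trees.

Partition trees fall short because their quantization errors add up over the stages, so the branching factor must grow with the number of stages. Correcting past errors at later nodes is not an option: later nodes would then reveal information about the past, and the argument for the lower bound would fail. We instead draw sums of *future* errors in advance, in pairs, and apply the same device to the errors of these sums. With a bounded average number of bits per stage and coordinate, the mean square error stays comparable to the variance of a single step, however many stages there are.

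Bounds by aggregation and conditional expectation are classical [1, 4, 20]; see [16] for more recent constructions and [17] for a survey. Kuhn [11, 12] combined stage aggregation with bounding arguments and proved convergence in continuous time. Our Lemma 2.2 belongs to that line of work, and the conditional-expectation policy in Lemma 2.3 follows [13]. Pflug and Pichler [19] optimize branching numbers in a nested-distance estimate with a fixed number of stages. For Brownian motion, He and Yuan [9] obtain the sharp rate $(\log n)^{-1/2}$ in a relaxed adapted Wasserstein distance. Neither of these two constructions is designed to give one-sided bounds.

The order $1/\log n$ is familiar as the mean square quantization error of Brownian paths [15], and its use as a barrier for quadrature follows [3]. Optimal stochastic time grids have been studied for hedging errors [5, 6]. In our setting the number of steps is limited along essentially every path. The recursive pairing in Section 4 is reminiscent of Peres's iterated extractor [18]. We are not aware of an earlier use of it for bounds.

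Our class allows proportional transaction costs and constraints on trading rates, provided that a strongly convex trading cost is also present. It does not contain the particular portfolio model of [13], in which returns multiply the decisions and costs are purely proportional. We count scenarios, not arithmetic operations.

Section 2 states the problem and the basic error estimates. Section 3 treats partition trees, and Section 4 constructs the new trees. Section 5 proves their optimality. Section 6 works out an example.

## 2 Convex stochastic programs and their bounds

Let $W$ be a standard Brownian motion in $\mathbb R^d$ on $[0,1]$, with completed filtration $\mathbb F=\{\mathcal F_t\}$. The probability space may carry further randomness. Let $\lambda$ be Lebesgue measure on $[0,1]$ plus a unit mass at $1$. For a path $z$ we write

$$\|z\|^2=\int_0^1|z_t|^2\,dt+|z_1|^2$$

for its squared norm in $L^2(\lambda)$. The $L^2$-norm of a random vector is denoted by $\|\cdot\|_2$.

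The data process is $\xi=\Phi(W)$. Here $\Phi$ maps continuous paths nonanticipatively to continuous paths, and $\mathrm E\|\xi\|^2<\infty$. A policy $u$ is a square-integrable, progressively measurable process of any finite dimension. Its state is $Ku$, where $(Ku)_t=\int_0^tu_s\,ds$. Note that $\|Ku\|^2\le2\int_0^1|u_t|^2dt$. We consider the problem

$$\underset{u\ \mathbb F\text{-adapted}}{\text{minimize}}\quad J(u):=\mathrm E\,c(u,\xi)\tag{$\mathcal P$}$$

and call it *regular* if the following conditions hold.

**(C1)** $c:L^2[0,1]\times L^2(\lambda)\to(-\infty,\infty]$ is proper, lower semicontinuous and jointly convex.

**(C2)** $c(u,\xi)=\int_0^1h(u_t)\,dt+f(Ku,\xi)$. The function $h$ is proper, lower semicontinuous and $\mu$-strongly convex. The function $f(x,\xi)$ is convex in $x$ and has an $L$-Lipschitz gradient on $L^2(\lambda)\times L^2(\lambda)$.

**(C3)** $\|\Phi(w)-\Phi(w')\|\le\|w-w'\|$ for all continuous paths $w,w'$.

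Linear dynamics with additive noise can be absorbed in $f$, and so can a general Lipschitz constant in (C3). The function $h$ may be nonsmooth and may take the value $+\infty$.

Given (C2), condition (C1) can be enforced by a convexifying term in the spirit of [10]. Add $\kappa_0\|\xi\|^2$ to $f$, where $\kappa_0=L/2+L^2/\mu$. Take two points whose $u$- and $\xi$-components are at distances $a$ and $b$. For the smooth function $\frac\mu2\int|u|^2+f(Ku,\xi)+\kappa_0\|\xi\|^2$, the inner product of the difference of the gradients with the difference of the points is at least

$$\mu a^2-2\sqrt2\,Lab+(2\kappa_0-L)b^2\ \ge\ 0 .$$

So this function is convex. The optimal value moves by the known constant $\kappa_0\mathrm E\|\xi\|^2$. In this way random linear objective coefficients are covered too.

**Definition 2.1.** *A scenario tree is a filtration $\mathbb G=\{\mathcal G_t\}_{t\in[0,1]}$ of finite $\sigma$-fields. Its scenarios are the atoms of $\mathcal G_1$. The tree is causal if*

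$$\mathrm E(Z|\mathcal G_1)=\mathrm E(Z|\mathcal G_t)$$

*for all $t$ and all integrable $\mathcal F_t$-measurable $Z$.*

Equivalently, $\mathcal F_t$ and $\mathcal G_1$ are conditionally independent given $\mathcal G_t$. For a causal tree the process $\xi^l:=\mathrm E(\xi|\mathcal G_1)$ is $\mathbb G$-adapted. We define

$$\underset{u\ \mathbb G\text{-adapted}}{\text{minimize}}\quad \mathrm E\,c(u,\xi^l).\tag{$\mathcal P^l$}$$

This is a deterministic convex control problem with one time interval for each node of the tree. We call $e:=\inf\mathcal P-\inf\mathcal P^l$ the *gap*.

**Lemma 2.2.** *Assume (C1) and let $\mathbb G$ be causal. Then $\inf\mathcal P^l\le J(u)$ for every square-integrable process $u$ such that $\mathrm E(u|\mathcal G_1)$ is $\mathbb G$-adapted. In particular, $\inf\mathcal P^l\le\inf\mathcal P$.*

*Proof.* The conditional Jensen inequality gives $\mathrm E\,c(\mathrm E(u|\mathcal G_1),\xi^l)\le J(u)$. By causality, every $\mathbb F$-adapted $u$ qualifies. □

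For the rest of this section let $\mathcal P$ be regular. By strong convexity, $\mathcal P$ and $\mathcal P^l$ have unique solutions $u^*$ and $u^l$. Put

$$X^*=Ku^*,\qquad p_t=\int_{[t,1]}\nabla_xf(X^*,\xi)\,d\lambda,\qquad\bar p_t=\mathrm E(p_t|\mathcal F_t).$$

The first-order condition, which is necessary and sufficient, reads

$$u_t^*=\operatorname{argmin}_v\{h(v)+\bar p_t\cdot v\}\qquad dt\otimes P\text{-a.e.}\tag{2.1}$$

A tree loses some of the variability of the data, and it reveals something about the future. We measure these two effects by

$$D=\mathrm E\|\xi-\xi^l\|^2,\qquad I=\mathrm E\int_0^1|\mathrm E(p_t|\mathcal F_t\vee\mathcal G_t)-\bar p_t|^2dt .$$

**Lemma 2.3.** *Let $\mathbb G$ be causal and define the $\mathbb F$-adapted policy $\hat u_t=\mathrm E(u^l_t|\mathcal F_t)$. Then*

$$e\le\frac{LD}{2}+\frac{I}{2\mu},\qquad J(\hat u)-\inf\mathcal P\le\Big(1+\frac{2L}\mu\Big)\Big(LD+\frac{2I}\mu\Big).$$

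*Proof.* For any square-integrable process $v$, (2.1) gives

$$\mathcal B(v):=\mathrm E\int_0^1\big[h(v_t)-h(u_t^*)+\bar p_t\cdot(v_t-u_t^*)\big]dt\ \ge\ \frac\mu2\,\mathrm E\int_0^1|v_t-u^*_t|^2dt .$$

Write $\mathcal B=\mathcal B(u^l)$. The gradient $\nabla_\xi f(Ku^l,\xi^l)$ is $\mathcal G_1$-measurable, hence orthogonal to $\xi-\xi^l$. Smoothness therefore yields $J(u^l)\le\inf\mathcal P^l+LD/2$.

Next, $u^l_t-u_t^*$ is $\mathcal F_t\vee\mathcal G_t$-measurable. Convexity of $f$ in $x$ and the Cauchy–Schwarz inequality give

$$J(u^l)-J(u^*)\ge\mathcal B+\mathrm E\int_0^1(p_t-\bar p_t)\cdot(u_t^l-u_t^*)\,dt\ge\mathcal B-\sqrt{2I\mathcal B/\mu}.$$

Consequently,

$$0\le e\le LD/2+\sqrt{2I\mathcal B/\mu}-\mathcal B .$$

Maximizing over $\mathcal B$ proves the first claim. Since $\sqrt{2I\mathcal B/\mu}\le I/\mu+\mathcal B/2$, we also obtain $\mathcal B\le LD+2I/\mu$.

Finally, $\mathcal B(\hat u)\le\mathcal B$ by Jensen's inequality, and smoothness gives

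$$J(\hat u)-J(u^*)\le\mathcal B(\hat u)+\tfrac L2\mathrm E\|K(\hat u-u^*)\|^2\le(1+2L/\mu)\,\mathcal B(\hat u).\qquad□$$

The objects $u^*$, $X^*$ and $p_t$ are measurable functionals of $W$. We need their stability under arbitrary couplings. The proof uses Lipschitz continuity of the optimal feedback, which is known for Markovian linear-convex problems [8].

**Lemma 2.4.** *Let $\tilde W$ be any Brownian motion on the same space with $\sup_s\|W_s-\tilde W_s\|_2\le\varepsilon$. Let $\tilde p_t$ be the functional $p_t$ evaluated at $\tilde W$. Then $\|p_t-\tilde p_t\|_2\le C\varepsilon$ for all $t$, where $C$ depends only on $L$ and $\mu$.*

*Proof.* Fix $t$ and continuous paths $x,w$. Let $W^\circ$ vanish on $[0,t]$ and be Brownian afterwards. Consider the minimization of

$$\mathrm E\Big[\int_t^1h(u_s)\,ds+f\big(x+Ku,\Phi(w+W^\circ)\big)\Big]$$

over controls that are adapted to $W^\circ$ and vanish before $t$. Let $\pi_t(x,w)$ be the expectation of $\int_{[t,1]}\nabla_xf\,d\lambda$ at the optimum.

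Let $u,u'$ be optimal for $(x,w),(x',w')$. Add the two variational inequalities, and use the monotonicity of $\nabla_xf$ in $x$ together with (C3). This gives

$$\mu\,\mathrm E\int_t^1|u_s-u_s'|^2ds\le L\big(\|x-x'\|+\|w-w'\|\big)\big(\mathrm E\|K(u-u')\|^2\big)^{1/2}.$$

Hence $\pi_t$ is Lipschitz, with a constant depending only on $L$ and $\mu$.

Condition (2.1) on $[t,1]$ persists when the history up to $t$ is frozen, for almost every history. It is sufficient for optimality in the above problem. Therefore $\bar p_t=\pi_t(X^*_{\cdot\wedge t},W_{\cdot\wedge t})$ almost surely.

The minimizer in (2.1) is $1/\mu$-Lipschitz in $\bar p_t$. With tildes denoting evaluation at $\tilde W$, it follows for almost every $t$ that

$$\|u_t^*-\tilde u_t^*\|_2\le C\Big(\varepsilon+\sup_{s\le t}\|X_s^*-\tilde X_s^*\|_2\Big).$$

Gronwall's inequality gives $\sup_s\|X^*_s-\tilde X^*_s\|_2\le C\varepsilon$. The claim now follows from (C2) and (C3). □

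## 3 Time and space discretization by partitions

**Definition 3.1.** *A partition tree is a finite rooted tree in which each nonterminal node carries an interval $[t,t')$ and a finite measurable partition of the space of increment paths $(W_s-W_t)_{t\le s\le t'}$. The interval of the root starts at $0$. A node has one child for each cell of positive probability. The children are terminal if $t'=1$, and otherwise their intervals start at $t'$.*

A Brownian path selects a branch, and thereby a sequence of steps and cells. We let $\mathcal G_t$ record the cells of all steps that start at or before $t$. Revealing each cell at the start of its step is the usual device for obtaining a lower bound by stage aggregation. Grids and partitions may depend on the path, and the cells are arbitrary.

Let $[t^-,t^+)$ be the step containing $t$. Then $t^+$ is an $\mathcal F_t$-measurable stopping time, and $\mathcal G_t\subset\mathcal F_{t^+}$. Later cells depend only on the current node and on the increments after $t^+$. Thus

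$$\mathrm E(Z|\mathcal G_1)=\mathrm E(Z|\mathcal G_t)\quad\text{for all integrable }\mathcal F_{t^+}\text{-measurable }Z.\tag{3.1}$$

In particular, the tree is causal.

Throughout this section $\mathcal P$ is regular and satisfies one more condition.

**(C4)** $\xi=W$, $h(u)=|u|^2/2$, and $f(x,w)=\int_0^1\ell(t,x_t,w_t)\,dt+g(x_1,w_1)$, where $\ell(t,\cdot)$ and $g$ have $L$-Lipschitz gradients. Moreover, $c(u,w)-\kappa|w_1|^2$ is jointly convex for some $\kappa>0$.

Write $p_0=\mathrm Ep_0+\int_0^1Z_t\,dW_t$ and set $\gamma_t=|Z_t|^2/2$, using the Frobenius norm. Define

$$\Gamma=\inf\Big\{\mathrm E\int_0^1\frac{\gamma_t}{\rho_t}\,dt\ :\ \rho>0\text{ progressively measurable},\ \int_0^1\rho_t\,dt\le1\text{ a.s.}\Big\}.\tag{3.2}$$

The process $\rho$ represents a density of stages in time. Clearly $\Gamma\le\mathrm E\int\gamma_t\,dt<\infty$.

For a partition tree put $\Psi=\mathrm E\int_0^1\gamma_s(s-s^-)\,ds$. Let $\Psi_M$ be the same quantity for the grid refined by all multiples of $1/M$.

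**Lemma 3.2.** *The gap of a partition tree satisfies*

*(i) $e\le\Psi+LD/2$;*

*(ii) $e\ge\kappa\,\mathrm E|W_1-\xi^l_1|^2$;*

*(iii) $e\ge(1-2L/M)\Psi_M$ for every integer $M\ge1$.*

*Proof.* Since $p_0-p_t$ is $\mathcal F_t$-measurable,

$$v_t:=\mathrm E(p_t|\mathcal F_{t^+})-\bar p_t=\int_t^{t^+}Z_s\,dW_s,\qquad\mathrm E\int_0^1|v_t|^2dt=2\Psi .$$

Hence $I\le2\Psi$, and Lemma 2.3 gives (i). Lemma 2.2, applied to the cost $c(u,w)-\kappa|w_1|^2$, gives (ii).

For (iii), define $v$ by means of the refined grid. By (3.1), Lemma 2.2 applies to $u^*-v$. Using $u^*=-\bar p$ and the smoothness of $f$, we find

$$\inf\mathcal P^l-\inf\mathcal P\le\mathrm E\int_0^1\Big[(\bar p_t-p_t)\cdot v_t+\tfrac12|v_t|^2\Big]dt+\tfrac L2\mathrm E\|Kv\|^2=-\Psi_M+\tfrac L2\mathrm E\|Kv\|^2 .$$

The integrals of $v$ over the intervals $[i/M,(i+1)/M)\cap[0,t]$ are martingale differences. So $\mathrm E|(Kv)_t|^2\le2\Psi_M/M$, and therefore $\mathrm E\|Kv\|^2\le4\Psi_M/M$. □

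**Theorem 3.3.** *Assume (C1)–(C4). Let $e_n$ be the infimum of the gaps of all partition trees with at most $n$ scenarios. Then*

$$\lim_{n\to\infty}\frac{\log n}{\log\log n}\,e_n=\frac{d\,\Gamma}4 .$$

*Proof.* For an integer $Q$, we use the blocks $B_j=[j/Q,(j+1)/Q)$, $0\le j<Q$.

*Upper estimate.* Fix $\eta>0$. There are $\varepsilon>0$, $Q$, and continuous functions $r_j\ge\varepsilon$ of $(W_{1/Q},\dots,W_{j/Q})$ with two properties. First, $\sum_jr_j\le Q$ identically. Second, the process $r$ that equals $r_j$ on $B_j$ satisfies $\mathrm E\int\gamma/r\le\Gamma+\eta$.

To obtain them, approximate a nearly optimal $\rho$ in $L^1(dt\otimes P)$ by nonnegative step processes of this form. Truncate each $r_j$ at the remaining budget $Q-\sum_{i<j}r_i$, which at most doubles the $L^1$ error. Then replace $r$ by $(1-\varepsilon)r+\varepsilon$ with $\varepsilon$ small, and use dominated convergence.

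Given $N$, divide $B_j$ into $\lceil Nr_j/Q\rceil$ equal steps. Here $r_j$ is evaluated at $\xi^l_{1/Q},\dots,\xi^l_{j/Q}$, which are determined by the preceding cells. Each branch has at most $N+Q$ steps, of length at most $1/(\varepsilon N)$.

On every step we use the product of two partitions.

- The normalized endpoint increment is partitioned into at most $b=\lceil(N\log N)^{d/2}\rceil$ cells, with mean square error $O(b^{-2/d})$; see [7, Section 6].
- The normalized Brownian bridge, which is independent of the endpoint, is partitioned into at most $\lceil\log N\rceil$ cells, with mean square $L^2[0,1]$ error $\beta_N\to0$.

Given a scenario, the errors on different steps are independent and centered. Hence

$$D\le O(b^{-2/d})+\beta_N/(\varepsilon N)=o(1/N).$$

In particular, the arguments of $r_j$ converge in probability to the corresponding values of $W$.

On $B_j$ the function $N(s-s^-)$ is a sawtooth bounded by $1/\varepsilon$. Its period tends to zero and its mean tends to $1/(2r_j)$ in probability. Approximating $\gamma$ in $L^1$ by continuous processes shows that $N\Psi\to\frac12\mathrm E\int\gamma/r$. By Lemma 3.2(i), $\limsup Ne\le(\Gamma+\eta)/2$.

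The logarithm of the number of scenarios is at most $(d/2+o(1))N\log N$. We may therefore take $N\sim2\log n/(d\log\log n)$. This proves that the upper limit is at most $d\Gamma/4$.

*Lower estimate.* Choose trees with at most $n$ scenarios and $e\le e_n+1/\log n$. By the first part, $e=O(\log\log n/\log n)$.

Along the realized branch, let $\Delta_k$ be the length of step $k$ and $q_k$ the conditional probability of its cell. Given the cell, the endpoint increment has a density bounded by $\Delta_k^{-d/2}/q_k$. Its total variance is then at least $c_d\Delta_kq_k^{2/d}$, for a constant $c_d>0$. Lemma 3.2(ii) and conditional independence give

$$e\ge\kappa c_d\,\mathrm E\sum_k\Delta_kq_k^{2/d}.\tag{3.3}$$

Fix $\theta\in(0,1)$. Call a step *cheap* if $q_k>(\log n)^{-\theta d/2}$, and *expensive* otherwise. By (3.3), the expected total length of the cheap steps tends to zero.

The scenarios of probability less than $e^{-\sqrt{\log n}}/n$ have total probability at most $e^{-\sqrt{\log n}}$. The probability of a scenario is $\prod_kq_k$. So, with probability tending to one, the number of expensive steps is at most

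$$N:=\frac{\log n+\sqrt{\log n}}{(\theta d/2)\log\log n}.$$

Fix $\varepsilon\in(0,1)$ and $Q$, and refine the grid with $M=Q\lceil\varepsilon N/Q\rceil$. Call a refined step *counted* if it has an endpoint in $M^{-1}\mathbb Z$ or is an unsplit expensive step. Let $n_j$ be the number of counted steps in $B_j$, and put $r_j=Qn_j/N$. Then $r_j$ is $\mathcal F_{(j+1)/Q}$-measurable and $r_j\ge M/N\ge\varepsilon$. With probability tending to one,

$$\sum_jr_j/Q\le1+2M/N\le1+3\varepsilon.\tag{3.4}$$

The uncounted steps are cheap, so their total length $c_j$ in $B_j$ tends to zero in probability. For the refined grid, the Cauchy–Schwarz inequality gives

$$N\int_{B_j}(s-s^-)\,ds\ge\frac{N(1/Q-c_j)^2}{2n_j}\ge\frac1{2Qr_j}-\frac{c_j}\varepsilon .$$

Let $\tilde\gamma$ be equal on $B_j$ to the average of $\gamma$ over $B_{j+1}$, and equal to zero on the last block. Since $N(s-s^-)\le1/\varepsilon$, dominated convergence yields

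$$N\Psi_M\ge\frac12\,\mathrm E\sum_{j=0}^{Q-2}\frac1{r_j}\int_{B_{j+1}}\gamma\,dt-\frac1\varepsilon\,\mathrm E\int_0^1|\gamma-\tilde\gamma|\,dt-o(1).\tag{3.5}$$

Define $\rho=r_j$ on $B_{j+1}$ as long as $\sum_{i\le j}r_i/Q\le1+3\varepsilon$, and $\rho=\varepsilon$ at all other times. This process is adapted and $\int\rho\le1+4\varepsilon$. Hence $\mathrm E\int\gamma/\rho\ge\Gamma/(1+4\varepsilon)$. By (3.4), the expected sum in (3.5) is therefore at least

$$\frac{\Gamma}{1+4\varepsilon}-\frac1\varepsilon\,\mathrm E\int_{B_0}\gamma\,dt-o(1).$$

Apply Lemma 3.2(iii) and let $n\to\infty$. Then let $Q\to\infty$, so that $\tilde\gamma\to\gamma$ in $L^1$, and finally let $\varepsilon\to0$. We obtain $\liminf Ne\ge\Gamma/2$. Letting $\theta\to1$ completes the proof. □

## 4 Space discretization without error accumulation

We now construct a tree with $H$ equally long stages, together with a Brownian motion. This is legitimate because the optimal value of $\mathcal P$ depends only on the law of $W$. Until Proposition 4.4 we take $d=1$. Put $R=1+\lceil\log_{16}H\rceil$.

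We first define laws $\nu_\sigma$ indexed by words $\sigma$ of length $|\sigma|\le R$. We call $|\sigma|$ the *level* of $\sigma$. Let $\nu_\emptyset=N(0,1)$. For $|\sigma|<R$, divide the support of $\nu_\sigma*\nu_\sigma$ into cells, and let $\nu_{\sigma a}$ be $\nu_\sigma*\nu_\sigma$ conditioned on cell $a$. The cells are as follows.

- For $\sigma=\emptyset$, cell $a\in\mathbb Z\setminus\{0\}$ is $\{y:\operatorname{sign}(y)\lfloor e^{|y|}\rfloor=a\}$. It is an interval of length at most $1/|a|$.
- For $\sigma\ne\emptyset$, the law $\nu_\sigma$ is carried by its defining cell. Thus $\nu_\sigma*\nu_\sigma$ is carried by an interval of twice that length. We divide this interval into eight equal cells.

Let $m_\sigma$ and $v_\sigma$ be the mean and variance of $\nu_\sigma$. At level $j\ge1$ there are $8^{j-1}$ words with first letter $a$. Each of their laws is carried by an interval of length at most $4^{1-j}/|a|$. Since $\frac14\sum_{a\ne0}a^{-2}<1$, we obtain

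$$\sum_{|\sigma|=j}v_\sigma\le2^{1-j}\quad(0\le j\le R),\qquad\max_{|\sigma|=R}v_\sigma\le16^{1-R}\le\frac1H.\tag{4.1}$$

Next, take the following mutually independent i.i.d. sequences, which we call *streams*.

- For $|\sigma|<R$, take *symbols* $A^\sigma_1,A^\sigma_2,\dots$, distributed as the cell index under $\nu_\sigma*\nu_\sigma$, and uniform variables $U^\sigma_1,U^\sigma_2,\dots$.
- For $|\sigma|=R$, take $Y^\sigma_1,Y^\sigma_2,\dots$ with law $\nu_\sigma$.

Define sequences $Y^\sigma$ for $|\sigma|<R$ by backward recursion. If $A^\sigma_i$ is the $r$th occurrence of the letter $a$ in the stream $A^\sigma$, we require

$$Y^\sigma_{2i-1}+Y^\sigma_{2i}=Y^{\sigma a}_r.\tag{4.2}$$

We use $U_i^\sigma$ to draw the two summands from the conditional law of two independent $\nu_\sigma$-variables given their sum.

Suppose that the sequences $Y^{\sigma a}$ are independent, i.i.d. with laws $\nu_{\sigma a}$, and independent of $A^\sigma$ and $U^\sigma$. Then the right-hand sides of (4.2) are i.i.d. with law $\nu_\sigma*\nu_\sigma$. So $Y^\sigma$ is i.i.d. with law $\nu_\sigma$. Moreover, $Y^\sigma$ uses only streams whose words begin with $\sigma$. Backward induction proves the following fact.

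**(F)** *The sequences $Y^\sigma$ at any level $j$ are mutually independent, i.i.d. with laws $\nu_\sigma$, and independent of all streams at levels below $j$.*

In particular, $T_k=\sum_{i\le k}Y_i^\emptyset$ is a standard Gaussian random walk. We set $W_{k/H}=T_k/\sqrt H$ and interpolate by independent Brownian bridges.

The tree reads only those symbols that are needed to produce the first $k$ increments. Define

$$n_\emptyset(k)=k,\qquad q_\sigma(k)=\lceil n_\sigma(k)/2\rceil,\qquad n_{\sigma a}(k)=\#\{i\le q_\sigma(k):A_i^\sigma=a\}.$$

The counts at level $j$ are determined by the symbols read at lower levels. Also $\sum_{|\sigma|=j}n_\sigma(k)\le k$. Let $\hat{\mathcal G}_k$ be generated by the list of symbols $A_i^\sigma$ with $|\sigma|<R$ and $i\le q_\sigma(k)$. These countably generated atomic $\sigma$-fields increase with $k$.

The path of $W$ up to $k/H$ is a function of this list and of the uniforms, the level-$R$ streams and the bridges. The latter three are independent of all symbols. Therefore

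$$\mathcal F_{k/H}\text{ and }\hat{\mathcal G}_H\text{ are conditionally independent given }\hat{\mathcal G}_k.\tag{4.3}$$

Put $g_\sigma(a)=m_{\sigma a}-2m_\sigma$. The variable $g_\sigma(A^\sigma_i)$ is a conditional expectation of a centered pair sum. It thus has mean zero and variance at most $2v_\sigma$. The tree's estimate of $T_k$ is

$$M_k=\sum_{|\sigma|<R}\ \sum_{i\le q_\sigma(k)}g_\sigma(A_i^\sigma).$$

**Lemma 4.1.** *For all $k\le H$ we have $\|T_k-M_k\|_2\le6$.*

*Proof.* Suppress $k$ in the counts, and put

$$T^{(j)}=\sum_{|\sigma|=j}\sum_{i\le n_\sigma}(Y_i^\sigma-m_\sigma),\qquad O_j=\sum_{|\sigma|=j}1_{\{n_\sigma\text{ odd}\}}\,(Y^\sigma_{n_\sigma+1}-m_\sigma).$$

Adding $O_j$ to $T^{(j)}$ completes all pairs. So (4.2) gives

$$T^{(j)}+O_j=T^{(j+1)}+\sum_{|\sigma|=j}\sum_{i\le q_\sigma}g_\sigma(A^\sigma_i).$$

Since $T^{(0)}=T_k$, summation over $j$ yields

$$T_k-M_k=T^{(R)}-\sum_{j<R}O_j .$$

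Condition on the streams at levels below $j$. This fixes the counts at level $j$. By (F), the terms of $O_j$ are then independent and centered, so $\mathrm EO_j^2\le2^{1-j}$ by (4.1). In the same way, $\mathrm E(T^{(R)})^2\le k/H\le1$. The claim follows because $\sum_{j\ge0}2^{(1-j)/2}<5$. □

Through the pairs that it has opened, the tree knows something about increments far in the future. The next lemma shows that this knowledge matters no more than a bounded number of increments.

**Lemma 4.2.** *For each $k\le H$ there is a standard Gaussian random walk $T'$, independent of $\hat{\mathcal G}_k\vee\mathcal F_{k/H}$, such that*

$$\|T_{k+r}-T_k-T_r'\|_2\le25\qquad\text{for }0\le r\le H-k .$$

*Proof.* Delete the first $q_\sigma(k)$ entries of $A^\sigma$ and $U^\sigma$ for $|\sigma|<R$. Delete the first $n_\sigma(k)$ entries of $Y^\sigma$ for $|\sigma|=R$. The numbers of deleted entries at each level are determined by deleted entries at lower levels. By induction over the levels, the remaining streams have the original joint law and are independent of the deleted entries. The deleted entries and the bridges determine $\hat{\mathcal G}_k\vee\mathcal F_{k/H}$.

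Repeat the construction with the remaining streams, and mark the resulting objects by primes. Then $T'$ has the required law and independence.

Fix $r$ and put

$$n^\circ_\sigma=n_\sigma(k+r)-n_\sigma(k),\qquad q^\circ_\sigma=q_\sigma(k+r)-q_\sigma(k).$$

We claim that for all words at which they are defined,

$$n'_\sigma(r)-n_\sigma^\circ\in\{0,1\},\qquad q'_\sigma(r)-q_\sigma^\circ\in\{0,1\}.\tag{4.4}$$

The first relation holds for $\sigma=\emptyset$. If it holds for $\sigma$, then

$$q_\sigma^\circ\in\{\lfloor n_\sigma^\circ/2\rfloor,\lceil n_\sigma^\circ/2\rceil\},\qquad q'_\sigma(r)\in\{\lceil n_\sigma^\circ/2\rceil,\lfloor n_\sigma^\circ/2\rfloor+1\},$$

which gives the second relation for $\sigma$. The numbers $n^\circ_{\sigma a}$ and $n'_{\sigma a}(r)$ count the letter $a$ among the first $q_\sigma^\circ$ and $q'_\sigma(r)$ entries of the same remaining stream. So the first relation holds for $\sigma a$, and (4.4) follows by induction.

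By (4.4),

$$M_r'-(M_{k+r}-M_k)=\sum_{j<R}\ \sum_{|\sigma|=j}\big(q'_\sigma(r)-q^\circ_\sigma\big)\,g_\sigma\big(A^\sigma_{q_\sigma(k+r)+1}\big).$$

At level $j$ the coefficients and the indices are determined by the streams at lower levels. Given these, the terms are independent and centered. The inner sum therefore has second moment at most $2\cdot2^{1-j}$, and the whole sum has norm less than $7$. Three applications of Lemma 4.1 give the bound $7+18=25$. □

**Lemma 4.3.** *There are absolute constants $K_0,C_0$ and a set $\Lambda$ of at most $K_0^H$ atoms of $\hat{\mathcal G}_H$ whose union has probability at least $1-C_0H^{-2}$.*

*Proof.* Let $q=\lceil H/2\rceil$. Let $\Lambda$ consist of the atoms whose level-zero symbols $a_1,\dots,a_q$ satisfy

$$\max_i|a_i|\le H^{1/4},\qquad\prod_ia_i^2\le(4e^4)^q .$$

For $S\sim N(0,2)$ we have $\mathrm Ee^{2|S|}\le2e^4$. By Markov's inequality and the Gaussian tail bound, the probability of violating one of the two conditions is at most

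$$2^{-q}+2q\,e^{-(\log H)^2/64}\le C_0H^{-2}.$$

The number of admissible level-zero strings is at most $(4e^4)^q(\sum_{a\ne0}a^{-2})^q$.

Fix such a string and put $N_j=\sum_{|\sigma|=j}n_\sigma(H)$. The number of symbols read at level $j$ is $N_{j+1}$. At most $2H^{1/4}8^{j-1}$ words at level $j\ge1$ have a nonzero count. Hence

$$2N_{j+1}\le N_j+2H^{1/4}8^{j-1}.$$

Summing over $1\le j<R$ and using $8^{R-1}\le8H^{3/4}$, we obtain

$$\sum_{j=2}^RN_j\le N_1+\tfrac27H^{1/4}8^{R-1}\le4H .$$

Read the symbols level by level in a fixed order. The atom is then determined by its level-zero string and by a word of length at most $4H$ in eight letters. □

**Proposition 4.4.** *There are absolute constants $K_1>1$ and $C_1$ such that, for all $d,H\ge1$, there is a causal tree with at most $K_1^{dH}$ scenarios and the following properties.*

*(a) There is a $\mathcal G_1$-measurable continuous path $\bar W$ with $\mathrm E|W_t-\bar W_t|^2\le C_1d/H$ for all $t$.*

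*(b) For each $t<1$ there is a Brownian motion $\tilde W$ that agrees with $W$ on $[0,t]$, has increments after $t$ that are independent of $\mathcal F_t\vee\mathcal G_t$, and satisfies $\mathrm E|W_s-\tilde W_s|^2\le C_1d/H$ for all $s$.*

*Proof.* Let $d=1$. We prune the tree $\{\hat{\mathcal G}_k\}$ as follows. Follow the current atom as long as it contains a member of $\Lambda$. At the first stage at which it does not, move from the previous node to an exceptional child that never branches again. The resulting $\sigma$-fields $\mathcal G^{(k)}\subset\hat{\mathcal G}_k$ have at most $H|\Lambda|+1$ atoms. Put $\mathcal G_t=\mathcal G^{(k)}$ for $t\in[(k-1)/H,k/H)$, and $\mathcal G_1=\mathcal G^{(H)}$.

For $G\in\mathcal G^{(H)}$, the probability $P(G|\hat{\mathcal G}_k)$ is $\mathcal G^{(k)}$-measurable. Indeed, nonexceptional atoms of $\mathcal G^{(k)}$ are atoms of $\hat{\mathcal G}_k$, and exceptional ones are atoms of $\mathcal G^{(H)}$. Together with (4.3) this gives

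$$P(G|\mathcal G^{(k)}\vee\mathcal F_{k/H})=P(G|\mathcal G^{(k)}),$$

so the tree is causal.

For (a), let $\bar W$ interpolate the values $M_k/\sqrt H$ linearly on the atoms in $\Lambda$, and let it vanish elsewhere. Lemma 4.1 and the bridge variances bound the mean square error on $\Lambda$ by $O(1/H)$. The contribution of the complement is at most $(\mathrm EW_t^4)^{1/2}(C_0H^{-2})^{1/2}=O(1/H)$.

For (b), let $t\in[(k-1)/H,k/H)$. Continue $W|_{[0,t]}$ by fresh Brownian increments up to time $k/H$. After that, use the increments of $T'/\sqrt H$ from Lemma 4.2, interpolated by fresh bridges. The difference from $W$ at any time consists of the error in Lemma 4.2, divided by $\sqrt H$, and a bounded number of increments over intervals of length at most $1/H$. Its mean square is $O(1/H)$.

For general $d$, take independent copies of the whole construction for the $d$ coordinates and form the product tree. Conditional independence is preserved, scenario numbers multiply, and squared errors add. □

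## 5 Optimal bounds

We can now state the main theorem.

**Theorem 5.1.** *For all $d,n\ge1$ there is a causal tree with at most $n$ scenarios, depending only on $d$ and $n$, with the following properties. For every problem satisfying (C1), we have $\inf\mathcal P^l\le\inf\mathcal P$. For every regular problem, the policy $\hat u_t=\mathrm E(u_t^l|\mathcal F_t)$ is feasible and*

$$\inf\mathcal P^l\ \le\ \inf\mathcal P\ \le\ J(\hat u)\ \le\ \inf\mathcal P^l+C\,\frac{d^2}{d+\log n}.$$

*The constant $C$ depends only on $L$ and $\mu$.*

*Proof.* Put $H=\lfloor\log n/(d\log K_1)\rfloor$. Suppose first that $H\ge1$, and take the tree of Proposition 4.4. The lower bound is Lemma 2.2.

Conditional expectation is the best mean square approximation. By (C3) and property (a),

$$D\le\mathrm E\|\Phi(W)-\Phi(\bar W)\|^2\le2C_1d/H .$$

Fix $t$, take $\tilde W$ from property (b), and let $\tilde p_t$ be as in Lemma 2.4. The process $\tilde W$ has the same past as $W$ and a future independent of $\mathcal F_t\vee\mathcal G_t$. Hence $\mathrm E(\tilde p_t|\mathcal F_t\vee\mathcal G_t)=\bar p_t$. By Lemma 2.4,

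$$\|\mathrm E(p_t|\mathcal F_t\vee\mathcal G_t)-\bar p_t\|_2^2\le\|p_t-\tilde p_t\|_2^2\le Cd/H .$$

Thus $I\le Cd/H$. Lemma 2.3 now proves the claim, because $H$ is at least an absolute constant times $1+(\log n)/d$.

If $H=0$, then $\log n<d\log K_1$ and we use the trivial tree. For this tree $I=0$ and $D\le\mathrm E\|W\|^2\le2d$. Lemma 2.3 again applies. □

The converse holds for arbitrary trees. They need not be causal, be coupled with $W$, or give bounds.

**Theorem 5.2.** *Let $y$ be a random element of $L^2(\lambda)$ with at most $n$ values, adapted to some filtration. There is a regular problem with $\xi=W$ and $L=\mu=1$ whose optimal value changes by at least*

$$\frac1{32\pi^2e^2}\cdot\frac{d^2}{d+\log n}$$

*when $W$ and $\mathbb F$ are replaced by $y$ and its filtration.*

*Proof.* Let $\delta(w)$ be the distance from $w$ to the set of values of $y$. We first bound $\mathrm E\delta(W)^2$ by the standard rate-distortion argument.

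Let a Gaussian vector in $\mathbb R^k$ have independent coordinates with variances at least $\varsigma^2$. By the Shannon lower bound, its mean square distance from any $n$ points is at least $k\varsigma^2n^{-2/k}$ [2, Chapter 10]. Project each coordinate of $W$ onto its first $r=\lceil1+(\log n)/d\rceil$ Karhunen–Loève modes in $L^2[0,1]$. Their variances are at least $(\pi r)^{-2}$, and $k=rd\ge\log n$. Therefore

$$\mathrm E\,\delta(W)^2\ge\frac d{\pi^2e^2r}\ge\frac{d^2}{2\pi^2e^2(d+\log n)}.\tag{5.1}$$

We smooth $\delta^2$ by the regularization of Lasry and Lions [14]:

$$\varphi(w)=\sup_z\{\delta(z)^2-2\|z-w\|^2\}.$$

Then $\delta^2\le\varphi\le2\delta^2$, and in particular $\varphi(y)=0$. The function $\varphi+2\|\cdot\|^2$ is a supremum of affine functions, hence convex. Moreover,

$$\varphi(w)-2\|w\|^2=\sup_z\{(\delta(z)^2-\|z\|^2)-\|z-2w\|^2\}$$

is concave, because the expression in braces is jointly concave in $(z,w)$. It follows that $f_1=\|\cdot\|^2/4$ and $f_2=f_1+\varphi/8$ are convex with $1$-Lipschitz gradients.

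Consider the two problems with costs $\frac12\int|u_t|^2dt+f_i(\xi)$. In both, $u=0$ is optimal under any filtration. Their errors $\mathrm Ef_i(W)-\mathrm Ef_i(y)$ differ by $\mathrm E\varphi(W)/8$. So one of them has absolute value at least $\mathrm E\delta(W)^2/16$, and (5.1) completes the proof. □

Theorem 5.2 is a statement about the worst case over the class. The comparison with partition trees holds for each individual problem.

**Corollary 5.3.** *Assume (C1)–(C4) and $\Gamma>0$. As $\varepsilon\to0$, the smallest number $n$ of scenarios in a partition tree with gap at most $\varepsilon$ satisfies*

$$\log n=\Big(\frac{d\,\Gamma}4+o(1)\Big)\frac1\varepsilon\log\frac1\varepsilon .$$

*The trees of Theorem 5.1 achieve gap at most $\varepsilon$ with $\log n\le Cd^2/\varepsilon$.*

*Proof.* Invert the estimates in Theorems 3.3 and 5.1. □

## 6 Case study

Consider an investor who trades at quadratic cost in order to match a benchmark position $W_1$ at the horizon:

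$$\text{minimize}\quad\frac12\,\mathrm E\Big[\int_0^1|u_t|^2dt+|(Ku)_1-W_1|^2\Big].$$

The problem is regular. Condition (C4) holds with $\kappa=1/4$, because $\int|u_t|^2dt-|(Ku)_1|^2$ is convex and

$$\tfrac12|x|^2+\tfrac12|x-w|^2-\tfrac14|w|^2=|x-w/2|^2 .$$

Take the feedback $u_t^*=-(X_t^*-W_t)/(2-t)$. Then $(X^*_t-W_t)/(2-t)$ is a martingale with differential $-dW_t/(2-t)$ and terminal value $X_1^*-W_1$. This verifies (2.1) and shows that $\gamma_t=d/(2(2-t)^2)$.

Whenever $\gamma$ is deterministic and positive, the Cauchy–Schwarz inequality gives $\Gamma=(\int_0^1\sqrt{\gamma_t}\,dt)^2$, attained by $\rho\propto\sqrt\gamma$. Here $\Gamma=(d/2)(\log2)^2$, so

$$e_n\sim\frac{(d\log2)^2}8\cdot\frac{\log\log n}{\log n}.$$

The construction in Theorem 3.3 attains this with about $2\log n/(d\log\log n)$ stages and $(\log n)^{d/2+o(1)}$ branches at every node. The stages are twice as dense near the horizon as near time zero. In this example the common advice to concentrate branching in the early periods, which guided the search in [13], is not needed for asymptotic optimality.

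The tree of Theorem 5.1 has gap $O(d^2/\log n)$ on the same problem. For large $n$, no search over partitions and time grids can match it.

We have not optimized the constant $K_1$, and the value furnished by Lemma 4.3 is large. Our results therefore concern asymptotic size and do not establish an advantage at small budgets. Two questions remain open: the exact constant for general causal trees, and the optimal order when transaction costs are purely proportional.

## References

[1] Birge, J. Aggregation bounds in stochastic linear programming. *Math. Program. 31* (1985), 25–41.

[2] Cover, T., and Thomas, J. *Elements of Information Theory*, 2nd ed. Wiley, Hoboken, 2006.

[3] Creutzig, J., Dereich, S., Müller-Gronbach, T., and Ritter, K. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math. 9* (2009), 391–429.

[4] Frauendorfer, K. Barycentric scenario trees in convex multistage stochastic programming. *Math. Program. 75* (1996), 277–294.

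[5] Fukasawa, M. Asymptotically efficient discrete hedging. In *Stochastic Analysis with Financial Applications*, Birkhäuser, 2011, pp. 331–346.

[6] Gobet, E., and Landon, N. Almost sure optimal hedging strategy. *Ann. Appl. Probab. 24* (2014), 1652–1690.

[7] Graf, S., and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, Berlin, 2000.

[8] Guo, X., Hu, A., and Zhang, Y. Reinforcement learning for linear-convex models with jumps via stability analysis of feedback controls. *SIAM J. Control Optim. 61* (2023), 755–787.

[9] He, X., and Yuan, F. Approximating Itô processes in adapted Wasserstein distance with finite support laws. arXiv:2611.22282 (2026).

[10] Kuhn, D. *Generalized Bounds for Convex Multistage Stochastic Programs*. Springer, Berlin, 2005.

[11] Kuhn, D. Aggregation and discretization in multistage stochastic programming. *Math. Program. 113* (2008), 61–94.

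[12] Kuhn, D. An information-based approximation scheme for stochastic optimization problems in continuous time. *Math. Oper. Res. 34* (2009), 428–444.

[13] Kuhn, D., Parpas, P., and Rustem, B. Threshold accepting approach to improve bound-based approximations for portfolio optimization. Manuscript, Imperial College London, 2007.

[14] Lasry, J.-M., and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math. 55* (1986), 257–266.

[15] Luschgy, H., and Pagès, G. Functional quantization of Gaussian processes. *J. Funct. Anal. 196* (2002), 486–531.

[16] Maggioni, F., and Pflug, G. Guaranteed bounds for general nondiscrete multistage risk-averse stochastic optimization programs. *SIAM J. Optim. 29* (2019), 454–483.

[17] Maggioni, F., and Spinelli, A. A survey on bounding techniques for stochastic optimization problems. arXiv:2612.50172.

[18] Peres, Y. Iterating von Neumann's procedure for extracting random bits. *Ann. Statist. 20* (1992), 590–597.

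[19] Pflug, G., and Pichler, A. Approximation of multistage stochastic processes. arXiv:2611.35763 (2026).

[20] Wright, S. Primal-dual aggregation and disaggregation for stochastic linear programs. *Math. Oper. Res. 19* (1994), 893–908.
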